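# A SHORT PROOF OF WU'S UNBIASEDNESS THEOREM FOR THE WEIGHTED JACKKNIFE IN REGRESSION ANALYSIS

Claude

*Autonomous unpublished manuscript*

Wu (1986) proved that the determinant-weighted jackknife estimates the variance of the least squares estimator without bias, provided the errors are uncorrelated with equal variances and every retained subset has a design of full rank. We prove this, for every subset size, by adding one random observation to the subset and conditioning a single matrix in two ways. The proof uses no expansion in minors, no induction and no normalizing constant. Under the same rank condition, the method expresses the general jackknife through delete-one jackknives. This yields Wu's identity for the smallest subset size and a finite-sample bound on the bias for unequal variances. His representation for the least squares estimator is also given a short proof under its original assumption.

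*Key words and phrases.* Weighted jackknife, linear regression, volume sampling, leverage, representation of the least squares estimator, bias-robustness.

**Table of contents**

1. Introduction and summary
2. Review of past work
3. The representation for the least squares estimator
4. Unbiasedness of the general weighted jackknife
5. Bias-robustness for a general subset size
6. Concluding remarks and further questions

## 1. Introduction and summary

In a regression with $n$ observations and $k$ parameters, the jackknife of Wu (1986) refits the model to each subset of size $r$. It weights each fit by the determinant of its $X^TX$ matrix, assumed nonzero, and multiplies the weighted scatter of the fits by $(r-k+1)/(n-r)$. The main theorem of that paper, its Theorem 3, says that the result is exactly unbiased for uncorrelated homoscedastic errors. Our purpose is to give a simpler proof under the same assumptions.

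The existing proofs, reviewed in Section 2, reach the scale factor by expanding determinants or by descending from $n$ observations to $r$, one at a time. We start from the factor itself. Its denominator counts the observations that could be added to a subset. Its numerator is the residual degrees of freedom once one of them has been added. A single comparison of the sizes $r$ and $r+1$ turns out to be enough. The whole argument is Lemma 1 and the proof of Theorem 2 in Section 4, and it does not depend on Section 3.

The neighboring results also have short proofs. Section 3 treats the representation for the least squares estimator (Wu's Theorems 1 and 2). The second half of Section 4 reduces the jackknife with full-rank subsets to delete-one jackknives (Theorem 3) and deduces Wu's Theorem 4. In Section 5 the reduction gives a bias bound for uncorrelated heteroscedastic errors. It extends the bound behind Wu's Theorem 5 to every size $r$ at which the subsets have full rank. Section 6 lists some questions.

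## 2. Review of past work

The model is

$$y=X\beta+e,\qquad Ee=0,\qquad \operatorname{Var}(e)=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2),\tag{2.1}$$

where $X$ is a fixed $n\times k$ matrix with rows $x_i^T$ and $M=X^TX$ is nonsingular. The least squares estimator (LSE) is $\hat\beta=M^{-1}X^Ty$. For a subset $s$ of the observations, let $X_s$ and $y_s$ consist of the rows in $s$, and put

$$M_s=\sum_{i\in s}x_ix_i^T,\qquad \hat\beta_s=M_s^{-1}\sum_{i\in s}x_iy_i .$$

We write $|A|$ for a determinant and $\Sigma_r$ for a sum over the subsets of size $r$. The weights $w_s$ are proportional to $|M_s|$ and add up to one over the subsets of each given size. For $k\le r<n$, Wu's estimator is

$$v_{J,r}=\frac{r-k+1}{n-r}\,\Sigma_r\,w_s(\hat\beta_s-\hat\beta)(\hat\beta_s-\hat\beta)^T.\tag{2.2}$$

His definition includes the following assumption.

**(N)** $M_s$ is nonsingular for every subset $s$ of size $r$.

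The same then holds for all larger subsets. By a one-line covariance calculation, repeated in Section 4, the unbiasedness of (2.2) comes down to

$$\Sigma_r\,w_s\left(M_s^{-1}-M^{-1}\right)=\frac{n-r}{r-k+1}\,M^{-1}.\tag{2.3}$$

We know of two earlier routes to (2.3).

(i) *Expansion in minors.* Wu applies the Binet–Cauchy formula to $|M_s|$ and again, in order $k-1$, to each cofactor of $M_s$. He counts the subsets containing a given minor, reassembles the determinant and adjoint of $M$, and combines the binomial coefficients.

(ii) *Successive deletion.* Drawing $s$ with probability $w_s$ is now called volume sampling. In that setting Dereziński and Warmuth (2017, 2018) gave the simplest earlier proof of (2.3) known to us. They build a chain of $n-r$ random deletions and prove that its end point has the law $w_s$. They then use the Sherman–Morrison formula to show that a suitably rescaled $M_s^{-1}$ keeps its mean at each step, and conclude by induction.

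Our proof owes two things to Dereziński and Warmuth (2017). The conditional law in Lemma 1(ii) below is their deletion rule. They also regroup a sum over pairs $(s,i)$ according to $s\cup\{i\}$, in computing the expected squared loss for $r=k$. What we add is a random matrix whose conditional mean is *constant* given the enlarged subset and involves the *full-data* matrix $M$ given the original one. This makes the chain, the induction and the expansion of the inverse unnecessary.

The representation of $\hat\beta$ as an average of subset estimates goes back to Jacobi for $r=k$ (see Berman (1988)). Wu proved his general version by Cramer's rule and the Binet–Cauchy formula. We use instead the fact that a determinant is affine along rank-one directions. This device is known, and appears for independent summands in Marcus, Spielman and Srivastava (2015) and Dereziński and Mahoney (2019).

For designs in which every $k$ rows are independent, Rhee, Byun and Seo (2026, Proposition 2.4) give an exact formula for the scatter in (2.2) through residual sums of squares. Our Theorem 3 is a different formula, in terms of individual residuals, which we have not seen elsewhere. Robustness against unequal variances was observed by Hinkley (1977) for a delete-one jackknife. Shao and Wu (1987) proved asymptotic unbiasedness and consistency of (2.2) under conditions on the number deleted and the imbalance of the design. Section 5 is a finite-sample counterpart to the first of these properties.

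None of these results is assumed below. Beyond the basic rules for determinants we need only

$$|I+uv^T|=1+v^Tu\qquad\text{for vectors }u,v.\tag{2.4}$$

## 3. The representation for the least squares estimator

A resampling plan assigns random weights $P_i^*\ge0$ to the observations. Let $E_*$ denote expectation over the plan with the data held fixed. Put $D^*=\operatorname{diag}(P_1^*,\dots,P_n^*)$ and $M^*=X^TD^*X$, and let $\beta^*$ be any weighted LSE, so that $M^*\beta^*=X^TD^*y$. When $M^*$ is singular, $|M^*|\beta^*=0$ for every choice of $\beta^*$, in agreement with Wu's convention. His assumption on the plan is as follows.

**(A)** All products of $k$ weights with distinct indices have the same expectation $a_k>0$.

For $k=1$, both $|M^*|=\sum P_i^*x_i^2$ and $|M^*|\beta^*=\sum P_i^*x_iy_i$ are linear in the weights, so their means are evident. For general $k$ they are still affine in each weight separately, and this suffices.

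**THEOREM 1** (Wu's Theorem 2). *Under* (A),

$$E_*|M^*|=a_k|M|,\qquad \hat\beta=\frac{E_*|M^*|\beta^*}{E_*|M^*|}.$$

**PROOF.** For a fixed $n\times k$ matrix $Z$ with rows $z_i^T$, the determinant $|X^TD^*Z|=|\sum_iP_i^*x_iz_i^T|$ is a homogeneous polynomial of degree $k$ in the weights. Its degree in each $P_i^*$ is at most one, since fixed row operations confine $x_iz_i^T$ to a single row. Every monomial therefore has mean $a_k$, and $E_*|X^TD^*Z|=a_k|X^TZ|$.

Take $Z=X+yb^T$ with $b\in\mathbb R^k$. Then $X^TD^*Z=M^*(I+\beta^*b^T)$, and (2.4) gives

$$E_*|M^*|(1+b^T\beta^*)=a_k|M|(1+b^T\hat\beta).$$

Compare the constant and linear terms in $b$. □

The indicators of a uniformly chosen subset of size $r\ge k$ satisfy (A) with $a_k=\binom{n-k}{r-k}\big/\binom nr$. This gives the following special case.

**COROLLARY 1** (Wu's Theorem 1). *For $k\le r\le n$, with singular subsets contributing zero,*

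$$\hat\beta=\Sigma_r\,w_s\hat\beta_s,\qquad \Sigma_r|M_s|=\binom{n-k}{r-k}|M|.$$

## 4. Unbiasedness of the general weighted jackknife

We come to the main theorem.

**THEOREM 2** (Wu's Theorem 3). *Let $k\le r<n$ and assume* (N). *If $\operatorname{Var}(e)=\sigma^2I$ in* (2.1), *then*

$$E(v_{J,r})=\sigma^2M^{-1}=\operatorname{Var}(\hat\beta).$$

From now on $*$ refers to the following experiment. *Draw a subset $s$ of size $r$ with probability $w_s$, draw $i$ uniformly from the $n-r$ observations outside $s$, and put $t=s\cup\{i\}$.* Let $h_{it}=x_i^TM_t^{-1}x_i$ be the leverage of $i$ within $t$. The proof needs one lemma.

**LEMMA 1.** *Under* (N),

(i) $(1-h_{it})M_s^{-1}x_i=M_t^{-1}x_i$;

(ii) $\operatorname{Prob}_*(t)=w_t$ *and* $\operatorname{Prob}_*(i\mid t)=(1-h_{it})/(r-k+1)>0$ *for $i\in t$.*

**PROOF.** The matrix $M_sM_t^{-1}=I-x_ix_i^TM_t^{-1}$ sends $x_i$ to $(1-h_{it})x_i$, which is (i). By (2.4) its determinant is $1-h_{it}$, so the probability of the pair $(t,i)$ is proportional to $|M_s|=|M_t|(1-h_{it})$. Since $\sum_{i\in t}h_{it}=\operatorname{tr}(M_t^{-1}M_t)=k$, the factors $1-h_{it}$ add up to $r+1-k$ in every $t$. This gives (ii). □

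**PROOF OF THEOREM 2.** Let $G=M_s^{-1}x_ix_i^T$. The definition of the experiment gives the first of the following equations, and Lemma 1 gives the second:

$$E_*(G\mid s)=\frac{M_s^{-1}(M-M_s)}{n-r},\qquad E_*(G\mid t)=\frac{\sum_{i\in t}M_t^{-1}x_ix_i^T}{r-k+1}=\frac{I}{r-k+1}.\tag{4.1}$$

Both have mean $E_*G$. Equating the means and multiplying on the right by $(n-r)M^{-1}$ proves (2.3).

Now $\hat\beta_s$ and $\hat\beta$ are unbiased, with variances $\sigma^2M_s^{-1}$ and $\sigma^2M^{-1}$ and covariance $\sigma^2M_s^{-1}M_sM^{-1}=\sigma^2M^{-1}$. Hence

$$E(\hat\beta_s-\hat\beta)(\hat\beta_s-\hat\beta)^T=\sigma^2(M_s^{-1}-M^{-1}).$$

Substitute this in (2.2) and apply (2.3). □

The main theorem is now proved. The same conditioning can also be carried out before averaging over the errors, and it then shows what $v_{J,r}$ computes from the data. Let $\rho_{iu}=y_i-x_i^T\hat\beta_u$ be the residual of observation $i$ from the fit to a subset $u$. For $t$ of size $r+1$ and $i\in t$, put

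$$\hat\sigma_{it}^2=\frac{\rho_{it}^2}{1-h_{it}}.$$

This is the estimator of $\sigma_i^2$ due to Horn, Horn and Duncan (1975), computed within $t$.

**THEOREM 3.** *Let $k\le r<n$ and assume* (N). *For every $y$,*

$$v_{J,r}=M^{-1}\,\Sigma_{r+1}\,w_t\sum_{i\in t}\hat\sigma_{it}^2\,x_ix_i^TM_t^{-1}.\tag{4.2}$$

**PROOF.** For any $u\supseteq s$, the normal equations on $u$ and on $s$ give

$$M_u(\hat\beta_u-\hat\beta_s)=\sum_{j\in u\setminus s}\rho_{js}x_j.\tag{4.3}$$

Taking $u=t$, and then multiplying by $x_i^TM_t^{-1}$, we obtain the classical deletion formulas

$$\hat\beta_t-\hat\beta_s=\rho_{is}M_t^{-1}x_i,\qquad \rho_{it}=(1-h_{it})\rho_{is}.\tag{4.4}$$

Let $H=\rho_{is}x_i(\hat\beta-\hat\beta_s)^T$. By (4.3) with $u$ the whole sample,

$$E_*(H\mid s)=\frac{M(\hat\beta-\hat\beta_s)(\hat\beta-\hat\beta_s)^T}{n-r},$$

so that $(r-k+1)E_*H=Mv_{J,r}$. By Lemma 1(ii) and (4.4),

$$(r-k+1)E_*(H\mid t)=\sum_{i\in t}\rho_{it}x_i\left(\hat\beta-\hat\beta_t+\frac{\rho_{it}}{1-h_{it}}M_t^{-1}x_i\right)^T.$$

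The term in $\hat\beta-\hat\beta_t$ vanishes because $\sum_{i\in t}\rho_{it}x_i=0$. Averaging over $t$ gives (4.2). □

For $r=n-1$, (4.2) is the usual sandwich form of the delete-one jackknife. The general case therefore says that $Mv_{J,r}$ is the weighted average of $M_t$ times the delete-one jackknife computed from $t$ alone.

At the other extreme, $r=k$, Wu removes the need for (N). With $\hat e=y-X\hat\beta$ and $\hat e_s$ its restriction to $s$, he defines

$$v'_{J,k}=\frac{1}{(n-k)|M|}\,\Sigma_k\,(\operatorname{adj}X_s)\,\hat e_s\hat e_s^T\,(\operatorname{adj}X_s)^T.$$

Under (N) this equals $v_{J,k}$, since $\hat\beta_s-\hat\beta=X_s^{-1}\hat e_s$ and $\Sigma_k|M_s|=|M|$ by Corollary 1. In that case the next result is due to Subrahmanyam (1972).

**THEOREM 4** (Wu's Theorem 4). *If $n>k$ and $M$ is nonsingular, then $v'_{J,k}=\hat\sigma^2M^{-1}$, where $\hat\sigma^2=\hat e^T\hat e/(n-k)$.*

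**PROOF.** Both sides are continuous in $X$, and the designs with all $|X_s|\ne0$ are dense. We may thus assume (N).

A subset $t$ of size $k+1$ has one residual degree of freedom, so its residual projection is $qq^T$ for a unit vector $q$. Then $\rho_{it}=q_i(q^Ty_t)$ and $1-h_{it}=q_i^2$. Each $\hat\sigma_{it}^2$ therefore equals $Q_t=(q^Ty_t)^2$, the residual sum of squares in $t$, and (4.2) becomes $v_{J,k}=(E_*Q_t)M^{-1}$.

To find $E_*Q_t$, condition $\hat e_i\rho_{is}$ in the two ways. Since $\hat\beta_s$ fits the observations in $s$ exactly,

$$E_*(\hat e_i\rho_{is}\mid s)=\frac{\hat e^T(y-X\hat\beta_s)}{n-k}=\hat\sigma^2.$$

By Lemma 1(ii) and (4.4),

$$E_*(\hat e_i\rho_{is}\mid t)=\sum_{i\in t}\hat e_i\rho_{it}=Q_t.$$

In each line the last equality holds because residuals are orthogonal to the columns of their own design. Hence $E_*Q_t=\hat\sigma^2$. □

## 5. Bias-robustness for a general subset size

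Formula (4.2) traces the bias of $v_{J,r}$ to that of the scalars $\hat\sigma_{it}^2$. Put

$$\eta=\max_i x_i^TM^{-1}x_i,\qquad \Delta=\max_i\sigma_i^2-\min_i\sigma_i^2,\qquad B=E(v_{J,r})-\operatorname{Var}(\hat\beta).$$

**THEOREM 5.** *Let $k\le r<n$ and assume* (2.1) *and* (N).

(i) *If $x_i^TM^{-1}x_j=0$ whenever $\sigma_i^2\ne\sigma_j^2$, then $B=0$.*

(ii) *For every $a\in\mathbb R^k$,*

$$|a^TBa|\le k^2\eta\,\Delta\,\frac{n-k+1}{r-k+2}\;a^TM^{-1}a.\tag{5.1}$$

**PROOF.** Replacing $X$ by $XM^{-1/2}$ preserves the weights and hypotheses and turns $B$ into $M^{1/2}BM^{1/2}$. So assume $M=I$.

Comparing coefficients of $y_i$ in Corollary 1, for subsets of size $r+1$, gives $\sum_{t\ni i}w_tM_t^{-1}x_i=x_i$. Since $\operatorname{Var}(\hat\beta)=\sum_i\sigma_i^2x_ix_i^T$, it follows from (4.2) that

$$B=\Sigma_{r+1}\,w_t\sum_{i\in t}\delta_{it}\,x_ix_i^TM_t^{-1},\qquad \delta_{it}=E\hat\sigma_{it}^2-\sigma_i^2.\tag{5.2}$$

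Let $h_{ijt}=x_j^TM_t^{-1}x_i$, and let $j$ range over $t\setminus\{i\}$. Then $\sum_jh_{ijt}^2=h_{it}(1-h_{it})$ and $E\rho_{it}^2=(1-h_{it})^2\sigma_i^2+\sum_jh_{ijt}^2\sigma_j^2$. Consequently

$$\delta_{it}=\frac{\sum_jh_{ijt}^2(\sigma_j^2-\sigma_i^2)}{1-h_{it}},\qquad |\delta_{it}|\le\Delta h_{it}.\tag{5.3}$$

For (i), let $L$ be the span of the $x_l$ with $\sigma_l^2=\sigma_i^2$. Every design vector lies in $L$ or is orthogonal to it. Thus $M_t$ maps $L$ into itself, and so does $M_t^{-1}$. Hence $h_{ijt}=0$ when $\sigma_j^2\ne\sigma_i^2$, and $\delta_{it}=0$.

For (ii), the operator norm of $x_ix_i^TM_t^{-1}$ is at most $\eta\operatorname{tr}M_t^{-1}$. From (5.2), (5.3) and $\sum_{i\in t}h_{it}=k$,

$$\|B\|\le k\eta\Delta\;\Sigma_{r+1}\,w_t\operatorname{tr}M_t^{-1}=k^2\eta\Delta\,\frac{n-k+1}{r-k+2}.$$

The equality follows from (2.3) with $r+1$ in place of $r$, and is immediate if $r+1=n$. □

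The calculation leading to (5.3) is the one Wu makes for the full sample, and part (i) for $r=n-1$ is his Theorem 5(i).

His conditions for part (ii) are that $\eta\le c/n$ and that the variances are bounded. The first implies $k\le n\eta\le c$, so (5.1) bounds the bias by a constant multiple of $M^{-1}/(r-k+2)$. For $r=n-1$ this is the error $O(n^{-1})M^{-1}$ that his argument provides. To read it as a *relative* bias in every direction, one also needs the variances bounded away from zero. With that condition and (N), the relative bias is $O(1/r)$, however many observations are deleted.

## 6. Concluding remarks and further questions

The determinant weights enter the proof of Theorem 2 at one place. They make the conditional probability of the added observation proportional to $1-h_{it}$, which is exactly the factor that converts $M_s^{-1}x_i$ into $M_t^{-1}x_i$. The jackknife scale factor is then the ratio of the two denominators in (4.1).

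The argument suggests two questions.

1. Theorem 5 concerns only the mean of $v_{J,r}$. Does (4.2) also give a short proof of consistency when $r\to\infty$ and $r/n\to0$?
2. For nonlinear regression and generalized linear models, Wu proposed weights based on the determinant of the Fisher information. The deletion formulas (4.4) are then only approximate. Can their errors be controlled well enough to carry over the comparison of sizes $r$ and $r+1$?

## REFERENCES

BERMAN, M. (1988). A theorem of Jacobi and its generalization. *Biometrika* **75** 779–783.

DEREZIŃSKI, M. and MAHONEY, M. W. (2019). Distributed estimation of the inverse Hessian by determinantal averaging. arXiv:1905.11546.

DEREZIŃSKI, M. and WARMUTH, M. K. (2017). Unbiased estimates for linear regression via volume sampling. arXiv:1705.06908.

DEREZIŃSKI, M. and WARMUTH, M. K. (2018). Reverse iterative volume sampling for linear regression. *J. Mach. Learn. Res.* **19** (23) 1–39.

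HINKLEY, D. V. (1977). Jackknifing in unbalanced situations. *Technometrics* **19** 285–292.

HORN, S. D., HORN, R. A. and DUNCAN, D. B. (1975). Estimating heteroscedastic variances in linear models. *J. Amer. Statist. Assoc.* **70** 380–385.

MARCUS, A. W., SPIELMAN, D. A. and SRIVASTAVA, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* **182** 327–350.

RHEE, K., BYUN, H. and SEO, J. (2026). Contact geometry and covariance deficits in volume-sampled least squares. arXiv:2608.26877.

SHAO, J. and WU, C. F. J. (1987). Heteroscedasticity-robustness of jackknife variance estimators in linear models. *Ann. Statist.* **15** 1563–1579.

SUBRAHMANYAM, M. (1972). A property of simple least squares estimates. *Sankhyā Ser. B* **34** 355–356.

WU, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. *Ann. Statist.* **14** 1261–1295.
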